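\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\CH}{\mathbf{CH}}
\newcommand{\be}{\mathbf e}
\newcommand{\bs}{\mathbf s}
\newcommand{\bq}{\mathbf q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Depth, width and the metric entropy of flows}
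\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the size of the set of functions that a continuous-time ReLU residual network produces within a fixed time horizon. For input dimension $d\ge2$ and state dimension $D\ge d$, its $L^2$ entropy numbers have the exact order $n^{-1/2-3/(2d)}\sqrt{D\log n}$, uniformly for $D$ up to a small power of $n$. The first factor is the known order for shallow networks. Composition therefore gains exactly $\sqrt{D\log n}$, and the gain is present even without additional dimensions. The upper bound holds for a general class of architectures. It follows that the smoothness $d+2$ in the finite-time approximation result of Cheng, Li, Lin and Shen can be lowered to $(d+3)/2$ and no further. Moreover, in dimension at least two, every ball of their ReLU flow distance has entropy of strictly larger order than the balls of the local norm that generates it.
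\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A residual network~\cite{He} builds a map by adding many corrections to a hidden state. In the dynamical systems idealisation~\cite{E}, the state obeys
\begin{equation}\label{eq:ode}
\dot y(t)=f_t(y(t)),\qquad y(t)\in\R^D,\qquad f_t\in\cF,\qquad 0\le t\le T,
\end{equation}
where the control family $\cF$ describes one layer. A target on $\R^d$ is approximated by $\beta\circ\varphi\circ\alpha$, with $\varphi$ the flow map and $\alpha,\beta$ affine. The horizon $T$ stands for depth, and the state dimension $D$ for width. When $T$ is unrestricted, such models are universal~\cite{LLS,RZ}.

Cheng, Li, Lin and Shen~\cite{CLLS} ask which targets can be approximated to every accuracy within one fixed horizon. They identify the minimal horizon with a geodesic distance whose local norm is the atomic norm of $\cF$. For ReLU fields on an interval, they show that the horizon needed for a diffeomorphism $\psi$ is the total variation of $\ln\psi'$, so two derivatives are enough. In dimension $d$, they show that every $C^{d+2}$ function is reached in finite time with $D=2d$ \cite[Proposition 5.1]{CLLS}. The latter result integrates a shallow approximation bound along one chosen path. It leaves open how much can be gained by using all paths.

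In classical approximation theory, questions of this kind are settled by metric entropy~\cite{KT}. The entropy number $e_n$ of a class is the best accuracy to which its members can be described with $n$ bits. A ball of $C^s$ has $e_n\asymp n^{-s/d}$, so it cannot lie in the closure of a class whose entropy numbers decay faster. For shallow ReLU networks with a bounded sum of weights, Siegel and Xu~\cite{SX} proved that in $L^2$
\begin{equation}\label{eq:shallow}
e_n\asymp n^{-\frac12-\frac3{2d}}.
\end{equation}
This corresponds to smoothness $(d+3)/2$, and Mao, Siegel and Xu~\cite{MSX} proved the matching Sobolev embedding.

Our aim is to find the counterpart of~\eqref{eq:shallow} for flows. Several earlier works bound the size of deep classes. E, Ma and Wu~\cite{EMW} give Rademacher complexity bounds of Monte Carlo type for flow-induced function spaces. Covering estimates under smoothness constraints on the velocity appear in~\cite{MRWZ}, and for entire paths in~\cite{Paths}. For feedforward networks of unbounded width, Nakhleh and Nowak~\cite{NN} show that depth changes the univariate ReLU class by at most a constant factor, and they give entropy bounds in higher dimension with a gap between the exponents. Maiale~\cite{Maiale} shows that two hidden layers of unbounded width exceed~\eqref{eq:shallow} by a power of $n$. These results do not determine the entropy of~\eqref{eq:ode}, where arbitrarily many layers are composed but all information passes through $D$ coordinates.

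Informally, our answer is that~\eqref{eq:shallow} must be multiplied by $\sqrt{D\log n}$. A neuron that acts on a nonlinear state has about $D$ weights, each with about $\log n$ useful digits. The lower bound arranges for a fixed proportion of these digits to be visible in the output. The upper bound shows that no further use of composition does better. We state the results in Section~\ref{sec:main}, prove the two bounds in Sections~\ref{sec:lower} and~\ref{sec:upper}, and return to the questions of~\cite{CLLS} in Section~\ref{sec:app}.

\section{Problem formulation and main results}\label{sec:main}

\subsection{Notations}

Throughout, $d\ge2$, $Q=[0,1]^d$ and $\sigma(z)=\max\{z,0\}$. We write $|\cdot|$ for the Euclidean norm, $\|A\|_2$ for the operator norm of a matrix, $\be_i$ for the coordinate vectors, and $B_R$ for the centred ball of radius $R$. An unlabelled norm of a function is its $L^2$ norm.

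For a subset $S$ of a Hilbert space, $\cN(S,\eps)$ is the least number of closed balls of radius $\eps$ that cover $S$, and $e_n(S)=\inf\{\eps:\cN(S,\eps)\le2^n\}$. We fix the exponents
\[
s_*=\frac{d+3}2,\qquad \vartheta=\frac3{2d},\qquad p=\frac{2d}{d+3},\qquad q=10(d+2),\qquad \gamma=\frac1{45q}.
\]
Thus $1/p=1/2+\vartheta=s_*/d$, $\vartheta\le3/4$ and $4/5\le p<2$.

\subsection{Formulation and main results}

Let $\cF$ be a symmetric, uniformly Lipschitz family of vector fields that contains $0$. As in~\cite{CLLS}, $\cA_\cF(T)$ is the set of time-$T$ maps of~\eqref{eq:ode} with piecewise constant controls, and
\[
\CH_s(\cF)=\Big\{\sum_{i=1}^m c_if_i:\ f_i\in\cF,\ \sum_{i=1}^m|c_i|\le s\Big\}.
\]
We use the standard \emph{relaxation principle}, which follows from the Lie--Trotter formula and Gr\"onwall's inequality (compare \cite[Theorem 2.1]{CLLS}). Let $v_t$, $0\le t\le1$, be continuous in time and uniformly Lipschitz in space. Suppose that, on a neighbourhood of the trajectories starting in a compact set, each $v_t$ is a uniform limit of elements of $\CH_s(\cF)$. Then, on that compact set, the time-one map of $v$ is a uniform limit of elements of $\cA_\cF(s)$. We say that this map \emph{costs} at most $s$. Costs are subadditive under composition.

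Our basic control family on $\R^D$ consists of single neurons:
\[
\cF_D=\{y\mapsto a\,\sigma(w\cdot y+b):\ a,w\in\R^D,\ b\in\R,\ |a|,|w|,|b|\le1\}.
\]
By relaxation, a layer with many neurons is charged the sum of their weights. The hypothesis class is
\begin{equation}\label{eq:class}
\cH_D(T)=\{x\mapsto\beta\cdot\varphi(Ax+y_0):\ \varphi\in\cA_{\cF_D}(T),\ \|A\|_2,|y_0|,|\beta|\le1\}\subset L^2(Q).
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $T>0$. There are $c,C,n_0>0$, depending only on $d$ and $T$, such that for all $n\ge n_0$ and $d\le D\le n^\gamma$,
\[
c\,n^{-\frac12-\frac3{2d}}\sqrt{D\log n}\ \le\ e_n\big(\cH_D(T)\big)\ \le\ C\,n^{-\frac12-\frac3{2d}}\sqrt{D\log n}.
\]
\end{theorem}

Some restriction on $D$ is necessary, because $\cH_D(T)$ is bounded uniformly in $D$. We have not optimised $\gamma$. The upper bound uses only two properties of the activation.

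\begin{definition}\label{def:adm}
Let $L\ge1$. A class $\cG$ of functions $\R^\nu\to\R$ is \emph{$L$-admissible} if the following hold.
\begin{enumerate}
\item Each $g\in\cG$ satisfies $|g(0)|\le L$ and $g=g_+-g_-$, where $g_\pm$ are $L$-Lipschitz and $g_\pm+\frac L2|\cdot|^2$ are convex.
\item For every $r\ge1$, some subset of $\cG$ with at most $(2r)^L$ elements is $1/r$-dense in $\cG$ for the norm $\sup_z|g(z)|/(1+|z|)$.
\end{enumerate}
For such a class put
\[
\cF_D(\cG)=\{y\mapsto a\,g(Wy):\ g\in\cG,\ |a|\le1,\ W\in\R^{\nu\times D},\ \|W\|_2\le1\}.
\]
Define $\cH_D^{\cG,L}(T)$ as in~\eqref{eq:class}, using this family and the bounds $\|A\|_2,|y_0|,|\beta|\le L$.
\end{definition}

\begin{example}\label{ex:adm}
The class $\{\sigma(\cdot+b):|b|\le1\}$ is admissible with $\nu=1$, and gives $\cF_D$. One may replace $\sigma$ by any activation with bounded first and second derivatives. ReLU networks of a fixed architecture with bounded weights are also admissible, by induction on the identity $\sigma(g_+-g_-)=\max\{g_+,g_-\}-g_-$.

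The family used in \cite[Proposition 5.1]{CLLS}, taken with both signs, is
\[
\cF_D^\rho=\{y\mapsto\pm\rho(y)\sigma(Ay+b):\ \|A\|_2\le1,\ |b|\le1\},
\]
where $\rho\ge0$ is smooth, equals $1$ on $B_1$ and vanishes outside $B_{7/4}$. The functions $\rho(z)\sigma(w\cdot z+b)=\max\{0,\rho(z)(w\cdot z+b)\}$ with $|w|,|b|\le1$ form an admissible class $\cG$ with $\nu=D$, and $\cF_D^\rho\subset\CH_D(\cF_D(\cG))$. Hence upper bounds for $\cF_D(\cG)$ at time $DT$ apply to $\cF_D^\rho$ at time $T$.
\end{example}

\begin{theorem}\label{thm:upper}
Let $\cG$ be $L$-admissible on $\R^\nu$. There is $C=C(d,\nu,L)$ such that for all $D\ge1$, $T>0$ and $0<\eps\le1/2$,
\[
\log\cN\big(\cH_D^{\cG,L}(T),\eps\big)\le Ce^{CT}\Big[\big(D\log\tfrac1\eps\big)^{p/2}\eps^{-p}+D^q\eps^{-7/9}\Big].
\]
\end{theorem}

This implies the upper bound in Theorem~\ref{thm:main}. Indeed, take $\eps=C'n^{-1/p}\sqrt{D\log n}$. The first term contributes at most $n/2$ if $C'$ is large. The second contributes $O(n^{q\gamma+7/(9p)})=o(n)$, since $1/45+35/36<1$.

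\subsection{Implications for depth and width}

For fixed $D$, the power of $n$ in Theorem~\ref{thm:main} is the shallow one. By Theorem~\ref{thm:upper}, neither a longer horizon nor a larger residual block of fixed size improves it. Composition nevertheless enlarges the class by an unbounded factor. This happens for arbitrarily small $T$, and also for $D=d$, where the network has no spare coordinates.

Width does change the power. If $D\asymp n^a$ with $0<a<\gamma$, the decay exponent drops by exactly $a/2$. This gives the rate at which a polynomial advantage, of the kind found in~\cite{Maiale} at unbounded width, sets in for flows. For $D\ge d+2$, our extremal functions are compositions of just two shallow blocks. Two blocks therefore already attain the order of entropy of the whole flow.

\section{The entropy of flows: a lower bound for ReLU networks}\label{sec:lower}

At scale $1/K$ there are about $K^d$ distinguishable ridge bumps, and a shallow network spends one bump on each bit. We bend each bump so that it carries $\kappa\asymp D\log K$ bits. Then $\kappa$ times fewer bumps are needed, each can be $\kappa$ times higher, and their sum is $\sqrt\kappa$ times larger in $L^2$. Letting a ridge function vary along its own hyperplanes is also the mechanism of~\cite{Maiale}, where the amplitude varies. Here the position varies. It is controlled by the digits of a weight, in the spirit of bit extraction~\cite{BMM}.

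In this section constants depend only on $d$ unless stated otherwise. Let $K$ be a large power of two, assume $d\le D\le K^{1/8}$, and put
\[
D'=\max\{1,D-d-1\},\qquad k=\lfloor\tfrac14\log_2K\rfloor,\qquad \kappa=D'k\asymp D\log K.
\]
Divide $[0,1]$ into $\kappa$ equal intervals, labelled $(i,l)$ with $1\le i\le D'$ and $1\le l\le k$. Let $I_{il}$ be the middle half of interval $(i,l)$, and let $Q_{il}=\{x\in Q:x_2\in I_{il}\}$. Choose smooth functions $\theta_i$ on $\R$, supported in the intervals with first label $i$, such that
\[
\theta_i=4^l/K\ \text{ on }I_{il},\qquad 0\le\theta_i\le K^{-1/2},\qquad \|\theta_i\|_{C^2}\le C\kappa^2K^{-1/2}.
\]

Write $x=(x_1,x')$ and set $A_0=2^{12}$. Let $S$ be the set of slopes $\bs=(s_2,\dots,s_d)\in[0,1)^{d-1}$ with
\[
s_2\in\tfrac{2A_0\kappa}K\Z,\qquad s_j\in\tfrac{A_0}K\Z\quad(j\ge3).
\]
The bumps are indexed by $\Lambda=S\times\{1,\dots,K/256\}$, and $\bs_\lambda$ denotes the slope of $\lambda\in\Lambda$. Choose the following independently and uniformly at random:
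\[
\eta_\lambda\in\{-1,1\},\qquad b_\lambda\in\{0,8,\dots,K-8\},\qquad \omega_{\lambda il}\in\{0,1\}.
\]
Since $|\Lambda|\asymp K^d/\kappa$, the number of digits $\omega_{\lambda il}$ is $N=\kappa|\Lambda|\asymp K^d$. They are stored in the weights
\[
w_{\lambda i}=\sum_{l=1}^k2\,\omega_{\lambda il}\,4^{-l}\in[0,\tfrac23).
\]
Fix a smooth bump supported in $(0,1)$ with $L^2$ norm one, and let $\phi$ be its $K$-periodic extension. Define
\begin{equation}\label{eq:U}
U(x)=\sum_{\lambda\in\Lambda}\eta_\lambda\,\phi\Big(K\Big(x_1+\bs_\lambda\cdot x'-\sum_{i=1}^{D'}w_{\lambda i}\theta_i(x_2)\Big)-b_\lambda\Big).
\end{equation}
Each summand has norm $K^{-1/2}$ on $Q$, so $\E\|U\|^2=\Sigma^2$, where $\Sigma=(|\Lambda|/K)^{1/2}$.

The first proposition says that the law of $U$ is widely spread. The second says that a flow produces a suitable multiple of $U$.

\begin{proposition}\label{prop:spread}
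There are $c_0>0$ and an event $\mathcal E$ of probability at least $1/2$ such that, for every $h\in L^2(Q)$,
\[
\mathbb P\big(\mathcal E\cap\{\|U-h\|\le c_0\Sigma\}\big)\le e^{-N/8}.
\]
\end{proposition}

\begin{proposition}\label{prop:realise}
Let $h_0=0$ if $D\ge d+2$, and $h_0(x)=x_1$ otherwise. There is $c_1>0$ with the following property. If $0<T\le1$, $K\ge K_0(d,T)$ and $\delta=c_1T/(K|\Lambda|)$, then with probability at least $3/4$,
\[
\dist\big(h_0+\delta U,\ \cH_D(T)\big)\le c_0\delta\Sigma/2.
\]
\end{proposition}

These give the lower bound in Theorem~\ref{thm:main}. Since the class increases with $T$, assume $T\le1$. Suppose that $M$ balls of radius $c_0\delta\Sigma/2$ cover $\cH_D(T)$. With probability at least $1/4$, the event $\mathcal E$ holds and $h_0+\delta U$ is within $c_0\delta\Sigma$ of one of the centres. Hence $M\ge e^{N/8}/4$. Given a large $n$, choose $K\asymp n^{1/d}$ with $K\ge n^{1/d}$ and $e^{N/8}/4>2^n$. Then $D\le n^\gamma\le K^{1/8}$, and
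\[
e_n(\cH_D(T))\ge\tfrac12c_0\delta\Sigma\asymp TK^{-3/2}|\Lambda|^{-1/2}\asymp TK^{-\frac{d+3}2}\sqrt\kappa\asymp Tn^{-\frac12-\frac3{2d}}\sqrt{D\log n}.
\]

\subsection{Proofs of the results for the ReLU construction}

\subsubsection{Proof of Proposition~\ref{prop:spread}}
We first separate the slopes and then locate the bumps of each slope. Finally we show that a good approximation of $U$ predicts most of the digits.

\smallskip\noindent\textbf{Step 1: separating the slopes.}
On $Q_{il}$ we have $U(x)=\sum_{\bs\in S}g_{\bs il}(x_1+\bs\cdot x')$, with the $1$-periodic profiles
\[
g_{\bs il}(z)=\sum_{\lambda:\,\bs_\lambda=\bs}\eta_\lambda\,\phi(Kz-b_\lambda-4^lw_{\lambda i}).
\]
Let $\Pi$ be the projection of $L^2(\R/\Z)$ onto the frequencies $|m|\ge K/A_0$. For any $1$-periodic functions $g_\bs$,
\begin{equation}\label{eq:riesz}
\Big\|\sum_\bs g_\bs(x_1+\bs\cdot x')\Big\|_{L^2(Q_{il})}^2\ge\frac{2^{-d}}\kappa\sum_\bs\|\Pi g_\bs\|^2.
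\end{equation}
Indeed, by Parseval's identity in $x_1$, the left side equals
\[
\sum_{m\in\Z}\int_{I_{il}\times[0,1]^{d-2}}\Big|\sum_\bs\widehat g_\bs(m)e^{2\pi\mathrm i m\,\bs\cdot x'}\Big|^2dx'.
\]
For $|m|\ge K/A_0$, the exponentials have the common period $K/(2A_0\kappa|m|)\le1/(2\kappa)$ in $x_2$, and $K/(A_0|m|)\le1$ in each remaining variable. The domain of integration therefore contains a box made of whole periods that occupies at least half of each side. This box has volume at least $2^{-d}/\kappa$, and the exponentials are orthogonal on it. This proves~\eqref{eq:riesz}.

The Fourier coefficients of $\phi(K\cdot)$ have modulus at most $1/K$. By independence of the signs,
\[
\E\sum_{\bs,i,l}\|(1-\Pi)g_{\bs il}\|^2\le N\Big(\frac{2K}{A_0}+1\Big)K^{-2}\le\frac{3N}{A_0K}.
\]
So with probability at least $3/4$,
\begin{equation}\label{eq:low}
\sum_{\bs,i,l}\|(1-\Pi)g_{\bs il}\|^2\le\frac{12N}{A_0K}.
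\end{equation}

\smallskip\noindent\textbf{Step 2: locating the bumps.}
Divide $\R/\Z$ into cells of length $8/K$, starting at $0$. We can write
\[
b_\lambda+4^lw_{\lambda i}=P_{\lambda il}+2\omega_{\lambda il}+\zeta,\qquad P_{\lambda il}=b_\lambda+\sum_{j<l}2\,\omega_{\lambda ij}4^{l-j}\in8\Z,\qquad 0\le\zeta<\tfrac23.
\]
Thus the bump of $\lambda$ in $g_{\bs_\lambda il}$ lies in the cell starting at $P_{\lambda il}/K$. It lies in the first quarter of that cell if $\omega_{\lambda il}=0$, and in the second quarter otherwise.

Call $(\lambda,i,l)$ \emph{crowded} if this cell contains another bump of the same profile. Since the $b_\lambda$ are independent and uniform, this has probability at most $(K/256)/(K/8)=1/32$. So with probability at least $3/4$, at most $N/8$ triples are crowded. Let $\mathcal E$ be the intersection of this event with~\eqref{eq:low}.

\smallskip\noindent\textbf{Step 3: predicting the digits.}
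Set $c_0^2=2^{-d-8}$, fix $h$, and let $\mathcal E_h=\mathcal E\cap\{\|U-h\|\le c_0\Sigma\}$. If this event is nonempty, fix one outcome in it and call its profiles $g^0_{\bs il}$. For every outcome in $\mathcal E_h$, \eqref{eq:riesz} and~\eqref{eq:low} give
\begin{equation}\label{eq:close}
\sum_{\bs,i,l}\|g_{\bs il}-g^0_{\bs il}\|^2\le2^d\kappa(2c_0\Sigma)^2+\frac{48N}{A_0K}\le\frac N{32K}.
\end{equation}

Now guess each digit $\omega_{\lambda il}$ by looking at $g^0_{\bs_\lambda il}$ on the cell starting at $P_{\lambda il}/K$. Guess $0$ if its norm on the first quarter is at least its norm on the second, and guess $1$ otherwise. The guess depends only on $b_\lambda$ and on the digits $\omega_{\lambda ij}$ with $j<l$. Under the unconditioned law, the number of wrong guesses is therefore binomial with parameters $N$ and $1/2$.

For an uncrowded triple, the true profile has norm $K^{-1/2}$ on the correct quarter and vanishes on the other. If the guess is wrong, the norms of $g_{\bs_\lambda il}-g^0_{\bs_\lambda il}$ on these two quarters sum to at least $K^{-1/2}$. The cell then contributes at least $1/(2K)$ to~\eqref{eq:close}. Distinct uncrowded triples use distinct cells or distinct profiles, so at most $N/16$ of them are guessed wrongly on $\mathcal E_h$. Counting the crowded triples as well, there are fewer than $N/4$ wrong guesses on $\mathcal E_h$. Hoeffding's inequality gives $\mathbb P(\mathcal E_h)\le e^{-N/8}$. \qed

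\subsubsection{Proof of Proposition~\ref{prop:realise}}
Put $R=d+3$. For $G\in C^2(\R)$ and $|z|\le R$, Taylor's formula reads
\[
G(z)=G(-R)\sigma(1)+G'(-R)\sigma(z+R)+\int_{-R}^RG''(b)\sigma(z-b)\,db.
\]
Let $|a|\le1$ and $|w|\le R$. By homogeneity of $\sigma$ and relaxation, the time-one map of $aG(w\cdot y)$ costs at most
\[
R\Big(|G(-R)|+|G'(-R)|+\int_{-R}^R|G''|\Big),
\]
provided the trajectories stay in $\{|w\cdot y|<R\}$. For a sum of such fields these bounds add. The bound is at most $CK$ for $G(z)=\phi(Kz-b)$, and at most $C\kappa^2K^{-1/2}$ for $G=\theta_i$. In both cases below the initial state is $(x,0)$.

\smallskip\noindent\textbf{Case 1: $D\ge d+2$.}
Write the state as $(x,y_1,\dots,y_{D'},z)$. First follow the field $\sqrt{D'}\sum_i\theta_i(x_2)\be_{d+i}$ for unit time. This sets $y_i=\sqrt{D'}\theta_i(x_2)$. For large $K$ it costs at most
\[
CD'^{3/2}\kappa^2K^{-1/2}\le Ck^2K^{-1/16}\le T/2.
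\]
Then follow, for unit time, the field
\[
\delta\sum_\lambda\eta_\lambda\,\phi\Big(K\Big(x_1+\bs_\lambda\cdot x'-\frac1{\sqrt{D'}}\sum_iw_{\lambda i}y_i\Big)-b_\lambda\Big)\be_D.
\]
The inner linear forms have norm at most $\sqrt{d+1}$, and their values on the trajectories have modulus at most $d+1$. So the cost is at most $C\delta K|\Lambda|=Cc_1T\le T/2$ for small $c_1$. The last coordinate is now exactly $\delta U(x)$.

\smallskip\noindent\textbf{Case 2: $D\in\{d,d+1\}$.}
Here $D'=1$, and we use only the first $d$ coordinates. Time will play the role of the weight $w_\lambda=w_{\lambda1}$. Let $\Theta_w(x)=x-w\theta_1(x_2)\be_1$ be the flow of $-\theta_1(x_2)\be_1$. Let $\varphi_\lambda$ be the time-one map of
\[
\delta\eta_\lambda\,\phi\big(K(x_1+\bs_\lambda\cdot x')-b_\lambda\big)\be_1.
\]
Then $\Theta_{w_\lambda}^{-1}\circ\varphi_\lambda\circ\Theta_{w_\lambda}$ is the time-one map of $u_\lambda\be_1$, where $u_\lambda$ is $\delta$ times the corresponding summand of~\eqref{eq:U}.

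Compose these maps in order of increasing $w_\lambda$, breaking ties in a fixed way. Consecutive shears merge, since $\Theta_{w'}\circ\Theta_w^{-1}=\Theta_{w'-w}$, so the shear runs for total time at most $2$. Along the whole path $x'$ is constant and, for large $K$, the first coordinate stays in $[-1,2]$. The composition therefore costs at most $Ck^2K^{-1/2}+Cc_1T\le T$.

It remains to compare the composition with the sum. For $0\le t\le|\Lambda|$, let $u_t$ run through the $u_\lambda$ in the chosen order, each for unit time. Define
\[
\dot X_t=u_t(X_t,x'),\quad X_0=x_1,\qquad V_t(x)=\int_0^tu_s(x)\,ds,\qquad Y_t=X_t-x_1-V_t.
\]
Then $V_{|\Lambda|}=\delta U$, and $X_{|\Lambda|}$ is the first component of the composition. Since $|\partial_1u_t|\le C\delta K$, we have $|\dot Y_t|\le C\delta K(|Y_t|+|V_t|)$. Gr\"onwall's inequality gives
\[
\|Y_{|\Lambda|}\|\le C\delta K\,e^{Cc_1}\int_0^{|\Lambda|}\|V_t\|\,dt.
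\]
The order is independent of the signs $\eta_\lambda$, so $\E\|V_t\|^2\le\delta^2\Sigma^2$. Hence $\E\|Y_{|\Lambda|}\|\le Cc_1e^{Cc_1}\delta\Sigma\le c_0\delta\Sigma/8$ for small $c_1$. Markov's inequality finishes the proof. \qed

\section{The entropy of flows: an upper bound in the general case}\label{sec:upper}

If the trajectory of the state were known, the output would lie in the convex hull of a known set of neurons, and shallow methods would apply. We cannot afford to describe the trajectory to the accuracy $\eps$ required of the output. Even a path of translations needs about $1/\eps$ bits, which exceeds $\eps^{-p}$ when $d=2$. Describing all $D$ coordinates would also spoil the dependence on width.

We therefore describe the trajectory coarsely, and correct the error by evaluating fewer and fewer neurons more and more accurately. Those evaluations are smaller instances of the same problem. This scheme adapts multilevel Monte Carlo~\cite{Giles} and its recursive Picard form~\cite{EHJK} to a covering argument.

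In this section $C$ depends only on $d,\nu,L$. Let $\cP$ be the set of \emph{trajectories} $\psi_t(x)=\varphi_t(Ax+y_0)$, $0\le t\le T$, where $\varphi_t$ is the flow of a piecewise constant control in $\cF_D(\cG)$ and $\|A\|_2,|y_0|\le L$.

\subsection{Preliminaries on regularity and convex hulls}

Truncation preserves bounded second variation~\cite{Savare}, a fact that also underlies the univariate results of~\cite{NN}. We need the following version for flows.

\begin{lemma}\label{lem:reg}
There are a number $1\le B\le Ce^{CT}$ and subspaces $V_n\subset L^2(Q)$, for real $n\ge0$, with $\dim V_n\le n$, such that every $\psi\in\cP$ satisfies $|\psi_t|,|\partial_t\psi_t|,\Lip(\psi_t)\le B$ and
\begin{equation}\label{eq:width}
\dist\big(g(W\psi_t),V_n\big)\le B(1+n)^{-\vartheta}
\end{equation}
for all $t\in[0,T]$, $g\in\cG$, $\|W\|_2\le1$ and $n\ge0$.
\end{lemma}

\begin{proof}
The fields are $2L$-Lipschitz and have size at most $L$ at the origin. The first three bounds follow from Gr\"onwall's inequality.

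Extend functions on $Q$ to the torus $(\R/2\Z)^d$ by even reflection, and give the torus its probability measure. Fix $h>0$ and a coordinate $i$, and write $\Delta u=u(\cdot+h\be_i)-2u+u(\cdot-h\be_i)$. Let $G$ be one of $g_\pm$. At every $z$ there is a vector $\zeta$ with $|\zeta|\le L$ such that
\[
G(z')\ge G(z)+\zeta\cdot(z'-z)-\tfrac L2|z'-z|^2\qquad\text{for all }z'.
\]
Hence $\Delta(G(u))\ge-L|\Delta u|-Lh^2\Lip(u)^2$ pointwise. Since $\Delta(G(u))$ has integral zero, its $L^1$ norm is twice that of its negative part. Therefore
\begin{equation}\label{eq:kato}
\|\Delta(g(W\psi_t))\|_{L^1}\le4L\big(\|\Delta\psi_t\|_{L^1}+h^2\Lip(\psi_t)^2\big).
\end{equation}
The reflected affine map satisfies $\|\Delta\psi_0\|_{L^1}\le2Lh^2$. Inserting~\eqref{eq:kato} into the integral form of~\eqref{eq:ode} and applying Gr\"onwall's inequality, we get $\|\Delta\psi_t\|_{L^1}\le Ce^{CT}h^2$. For $v=g(W\psi_t)$ it follows that
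\[
\|\Delta v\|^2\le\|\Delta v\|_{L^\infty}\|\Delta v\|_{L^1}\le Ce^{CT}h^3.
\]
On the Fourier mode $m\in\Z^d$, the operator $\Delta$ acts by $-4\sin^2(\pi m_ih/2)$. For $h=1/(2R)$, this has modulus at least $2$ when $R\le|m_i|<2R$. Summing over dyadic ranges and over $i$ gives $\sum_{|m|_\infty\ge R}|\widehat v(m)|^2\le Ce^{CT}R^{-3}$. Also $\|v\|\le Ce^{CT}$. Take for $V_n$ the restrictions to $Q$ of the real trigonometric polynomials with $|m|_\infty<R$, where $R$ is the largest integer with $(2R-1)^d\le n$. For $n<1$ take $V_n=\{0\}$.
\end{proof}

We use Maurey's sampling argument~\cite{Pisier} in the following form. If $\mu$ is a probability measure on a finite set and $F$ takes values in a Hilbert space, then some empirical measure $\mu'$ of $m$ points satisfies
\begin{equation}\label{eq:maurey}
\Big\|\int F\,d(\mu-\mu')\Big\|^2\le\frac1m\int\|F\|^2\,d\mu.
\end{equation}
Indeed, this holds in expectation for independent samples from $\mu$. The next lemma combines sampling with volume estimates, as is standard for convex hulls~\cite{CKP,SX}.

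\begin{lemma}\label{lem:hull}
Let $\mathcal D$ be a set of at most $e^\ell$ points in a Hilbert space, with $\ell\ge1$. Suppose that for each $n\ge0$ some subspace of dimension at most $n$ is within $b(1+n)^{-\vartheta}$ of every point of $\mathcal D$. Then $\log\cN(\conv\mathcal D,\eps)\le C(b\sqrt\ell/\eps)^p$ for all $\eps>0$.
\end{lemma}

\begin{proof}
The convex hull of at most $e^\ell$ vectors of norm at most $b'$ is covered by at most $e^n$ balls of radius $2b'\sqrt{\ell/n}$. For $n\ge\ell$, use~\eqref{eq:maurey} with $\lfloor n/\ell\rfloor$ points. For $n<\ell$, one ball suffices.

Let $Y_j$ be the sum of the given subspaces for $n=1,2,4,\dots,2^j$, and let $Y_{-1}=\{0\}$. The projection $P_j$ onto $Y_j\ominus Y_{j-1}$ has rank less than $2^{j+1}$, and $\|P_jv\|\le2b\,2^{-\vartheta j}$ on $\mathcal D$. Put $\eps_j=b\sqrt\ell\,2^{-j/p}$ and fix $J\ge0$.

For $j\le J$, cover $P_j(\conv\mathcal D)$ by at most $\exp(2^j)$ balls of radius $4\eps_j$. By comparing volumes in the range of $P_j$, cover each of these by at most $\exp(C2^j(1+J-j))$ balls of radius $2^{j-J}\eps_J$. Cover the projection of $\conv\mathcal D$ onto $Y_J^\perp$ by at most $\exp(2^J)$ balls of radius $2\eps_J$. Adding the components gives $\log\cN(\conv\mathcal D,4\eps_J)\le C2^J$.

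Take the least $J$ with $4\eps_J\le\eps$. If $J\ge1$, then $2^J\le2(4b\sqrt\ell/\eps)^p$. If $J=0$, one ball covers the hull.
\end{proof}

A \emph{probe} is a pair $(t,w)$ with $t\in[0,T]$, $w\in\R^D$ and $|w|\le1$. For a list $\bq=(t_i,w_i)_{i=1}^m$ of probes, define
\[
\bq(\psi)=(w_i\cdot\psi_{t_i})_{i=1}^m\in\R^m\otimes L^2(Q),
\]
where $\R^m$ carries the normalised norm $\|c\|^2=\frac1m\sum_ic_i^2$. A neuron acting at time $s$ in direction $a$ enters $\bq(\psi)$ with the coefficient vector
\[
c(s,a)=\big(\mathbf 1_{\{s<t_i\}}\,w_i\cdot a\big)_{i=1}^m,\qquad\text{where }\|c(s,a)\|\le1\text{ for }|a|\le1.
\]
The point of the next lemma is that the loss $m^{1/3}$ is independent of $D$, and is smaller than the gain $m^{1/2}$ in~\eqref{eq:maurey}.

\begin{lemma}\label{lem:tensor}
For every list of $m$ probes and every $n\ge0$, some subspace of $\R^m\otimes L^2(Q)$ of dimension at most $n$ is within $CBm^{1/3}(1+n)^{-\vartheta}$ of every $c(s,a)\otimes v$, where $|a|\le1$ and $v$ is any of the functions $g(W\psi_t)$ in~\eqref{eq:width}.
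\end{lemma}

\begin{proof}
Order the probes so that $t_1\ge\dots\ge t_m$. Then $\{i:s<t_i\}$ is an initial segment. Choose $M$ with $m\le2^M<2m$, and put $w_i=0$ for $m<i\le2^M$.

Fix $0\le l<M$. For $0\le j\le l$, divide the indices into $2^j$ consecutive blocks $I$ of length $2^{M-j}$. The operator $a\mapsto(\mathbf 1_{\{i\in I\}}w_i\cdot a)_i$ has squared Hilbert--Schmidt norm at most $2^{1-j}$. So its image of the unit ball is within squared distance $2^{1-l}$ of the span of at most $2^{l-j}$ leading left singular vectors, all supported in $I$. Let $E_l$ be the sum of these spans over all $j$ and $I$. Then $\dim E_l\le(l+1)2^l$.

An initial segment is a disjoint union of at most one block from each level $j\le l$ and a remainder of length less than $2^{M-l}$. The errors on these pieces have disjoint supports. Thus every $c=c(s,a)$ satisfies
\[
\dist(c,E_l)^2\le(l+2)2^{1-l}.
\]
Put $E_M=\R^m$ and $E_{-1}=\{0\}$. Differences of successive projections give $c=\sum_{l=0}^Mc_l$, with $c_l\in E_l+E_{l-1}$ and $\|c_l\|\le C(l+1)^{1/2}2^{-l/2}$.

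Let $n_l=n/(4(l+1)^32^l)$. The space $\sum_l(E_l+E_{l-1})\otimes V_{n_l}$ has dimension at most $\sum_ln/(2(l+1)^2)\le n$. Since $\vartheta\le3/4$, its distance from $c\otimes v$ is at most
\[
\sum_{l=0}^M\|c_l\|\,B(1+n_l)^{-\vartheta}\le CB(1+n)^{-\vartheta}\sum_{l=0}^M(l+1)^32^{l/4}\le CBm^{1/3}(1+n)^{-\vartheta}.\qedhere
\]
\end{proof}

\subsection{General entropy estimate via multilevel sampling}

Let $\tau\in(0,1/4]$ be a small constant, to be chosen in terms of $d,\nu,L$. By increasing $T$ by less than $\tau$, assume $T=J\tau$ for an integer $J$. For $0\le j\le J$ and $r>0$ define
\[
H_j(m,r)=\sup_\bq\ \log\cN\big(\bq(\cP),B/r\big),
\]
where $\bq$ runs over the lists of $m$ probes with times at most $j\tau$. Put
\[
\Psi(r)=\big(D\log(e+r)\big)^{p/2}r^p+D^qr^{7/9}.
\]
Since $7/9<p<2$, this function satisfies
\begin{equation}\label{eq:scale}
\Psi(\lambda r)\le\lambda^{7/9}\Psi(r)\quad(0<\lambda\le1),\qquad\Psi(\lambda r)\le\lambda^3\Psi(r)\quad(\lambda\ge1).
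\end{equation}

\begin{proposition}\label{prop:rec}
If $\tau$ is small enough, there are numbers $M_j\le C(1+T)128^j$ such that
\begin{equation}\label{eq:claim}
H_j(m,r)\le M_j\Psi(m^{1/3}r)\qquad\text{for all }j,m,r.
\end{equation}
\end{proposition}

Theorem~\ref{thm:upper} follows. Replace $\beta$ by a point of an $\eps/(2B)$-net of $\{|\beta|\le L\}$, whose cardinality has logarithm at most $CD\log(e+B/\eps)$. For each point of the net, apply~\eqref{eq:claim} to the single probe $(T,\beta/L)$ with $r=2LB/\eps$. Then use~\eqref{eq:scale} and $B\le Ce^{CT}$.

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
We use induction on $j$ and, for each $j$, induction on dyadic ranges of $r$. Let $r_0$ be a large constant, also to be chosen in terms of $d,\nu,L$.

For $r\le1$ we have $H_j(m,r)=0$. For $r\ge1$, record each coordinate of $\psi/B$ to accuracy $c/(r\sqrt D)$ on a grid of mesh $c/r$ in $[0,T]\times Q$, where $c=c(d)$ is small. By Lemma~\ref{lem:reg}, this determines $\psi$ uniformly to within $B/r$. Hence $H_j(m,r)\le C(1+T)(Dr)^{d+2}$. Also $H_0(m,r)\le CD\log(e+r)$, because $\psi_0$ is affine. Since $q=10(d+2)$, the bound~\eqref{eq:claim} holds whenever $j=0$ or $r\le r_0D^9$, provided
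\[
M_j\ge M_0:=C(1+T)r_0^{d+2}.
\]

Now let $j\ge1$ and $r>r_0D^9$. Assume~\eqref{eq:claim} for $H_{j-1}$, and for $H_j(m',r')$ with any $m'$ and $r'\le r/2$. Fix a list $\bq$ of $m$ probes with times at most $j\tau$. The constants $C$ in the four steps below do not depend on $\tau$ or $r_0$.

\smallskip\noindent\textbf{Step 1: reduction to finitely many neurons.}
Put $t_*=(j-1)\tau$, and let $\bq'$ be the list with $t_i$ replaced by $\min\{t_i,t_*\}$. Then
\[
\bq(\psi)=\bq'(\psi)+\int_{t_*}^{t_*+\tau}\big(\mathbf 1_{\{s<t_i\}}\,w_i\cdot\partial_s\psi_s\big)_{i=1}^m\,ds.
\]
Divide this time interval into $\lceil r\rceil$ equal parts. Let $Z$ consist of the tuples $z=(s,a,g,W)$ in which $s$ is a left endpoint of a part, and $a,g,W$ belong to fixed $1/r$-nets of their ranges. We use the Euclidean norm for $a$, the norm of Definition~\ref{def:adm} for $g$, and the operator norm for $W$. The nets can be chosen so that $\log|Z|\le\ell:=CD\log(e+r)$. For $\xi\in\cP$ put
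\[
F_\xi(z)=c(s,a)\otimes g(W\xi_s).
\]
Rounding the time and the control of $\psi$ yields a probability measure $\mu$ on $Z$, with uniform time marginal, such that
\begin{equation}\label{eq:step1}
\Big\|\bq(\psi)-\bq'(\psi)-\tau\int F_\psi\,d\mu\Big\|\le\frac{C\tau B}r.
\end{equation}
Indeed, rounding changes the velocity by at most $CB/r$, and it changes each indicator on a set of times of length at most $\tau/r$. We also have
\begin{equation}\label{eq:lip}
\|F_\psi(z)-F_\xi(z)\|\le2L\,\|W(\psi_s-\xi_s)\|.
\end{equation}

\smallskip\noindent\textbf{Step 2: a coarse trajectory.}
Set
\[
I=\lfloor\tfrac13\log_2r\rfloor,\qquad R_i=2^{-i}\sqrt\tau\,r,\qquad m_i=\lceil2^{9i/4}\rceil.
\]
For $i=I+1,I,\dots,0$ we shall choose a probability measure $\mu_i$ on $Z$ and a trajectory $\xi^i\in\cP$ with
\begin{equation}\label{eq:level}
\int\|F_\psi-F_{\xi^i}\|^2\,d\mu_i\le(CB/R_i)^2.
\end{equation}

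Start with $\mu_{I+1}=\mu$. Divide $[t_*,t_*+\tau]$ into $\lceil r^{2/3}\rceil$ equal parts, and probe all $D$ coordinates at their left endpoints. Take a minimal cover of the possible answers by balls of radius $B/r'$, where $r'=\sqrt D\,r^{2/3}$. Fix one representative trajectory for each ball, and let $\xi^{I+1}$ represent a ball containing the answer of $\psi$.

The mean of $\|\psi_t-\xi^{I+1}_t\|^2$ over these endpoints is at most $D(2B/r')^2=4B^2r^{-4/3}$. Both trajectories are $B$-Lipschitz in time, so the mean over the finer grid of Step~1 is at most $CB^2r^{-4/3}$. Since $R_{I+1}\le r^{2/3}$, inequality~\eqref{eq:lip} gives~\eqref{eq:level} for $i=I+1$.

Because $D\le(r/r_0)^{1/9}$, we have
\[
r'\le\big(D\lceil r^{2/3}\rceil\big)^{1/3}r'\le2D^{5/6}r^{8/9}\le2r_0^{-1/9}r\le r/2
\]
for large $r_0$. By the induction hypothesis and~\eqref{eq:scale}, the logarithm of the number of possible $\xi^{I+1}$ is at most
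\begin{equation}\label{eq:cost1}
(2r_0^{-1/9})^{7/9}M_j\Psi(r).
\end{equation}

\smallskip\noindent\textbf{Step 3: corrections.}
Suppose $\mu_{i+1}$ and $\xi^{i+1}$ have been chosen. By~\eqref{eq:maurey} and~\eqref{eq:level}, there is an empirical measure $\mu_i$ of $m_i$ points of $Z$ with
\begin{equation}\label{eq:sample}
\Big\|\int(F_\psi-F_{\xi^{i+1}})\,d(\mu_{i+1}-\mu_i)\Big\|\le\frac{CB}{R_{i+1}\sqrt{m_i}}\le\frac{CB}{R_0}\,2^{-i/8}.
\end{equation}
For each of these points $(s,a,g,W)$, probe the $\nu$ rows of $W$ at time $s$. Take a minimal cover of the answers to these $\nu m_i$ probes by balls of radius $B/R_i$, and fix representative trajectories. This list of representatives depends only on $\mu_i$. Let $\xi^i$ represent a ball containing the answer of $\psi$. Then~\eqref{eq:lip} gives~\eqref{eq:level} with the constant $4L\sqrt\nu$, so the constants do not accumulate from level to level.

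Summing~\eqref{eq:sample} over $i$ and using~\eqref{eq:level} for $i=0$, we obtain
\begin{equation}\label{eq:tele}
\Big\|\int F_\psi\,d\mu-\int F_{\xi^{I+1}}\,d\mu-\sum_{i=0}^I\int(F_{\xi^i}-F_{\xi^{i+1}})\,d\mu_i\Big\|\le\frac{CB}{\sqrt\tau\,r}.
\end{equation}

We count the choices as $\psi$ varies. The logarithm of the number of possible $(\mu_0,\dots,\mu_I)$ is at most
\begin{equation}\label{eq:cost2}
\ell\sum_{i=0}^Im_i\le CDr^{3/4}\log(e+r)\le C\Psi(r).
\end{equation}
Next, $R_i\le r/2$ and $(\nu m_i)^{1/3}R_i\le C\sqrt\tau\,2^{-i/4}r$. So, for small $\tau$ and given the measures, the logarithm of the number of possible $(\xi^0,\dots,\xi^I)$ is at most
\begin{equation}\label{eq:cost3}
\sum_{i=0}^IH_j(\nu m_i,R_i)\le M_j\sum_{i=0}^I\Psi\big(C\sqrt\tau\,2^{-i/4}r\big)\le C\tau^{7/18}M_j\Psi(r).
\end{equation}

\smallskip\noindent\textbf{Step 4: closing the induction.}
Fix $\mu_0,\dots,\mu_I$ and $\xi^0,\dots,\xi^{I+1}$. The sum over $i$ in~\eqref{eq:tele} is then determined. The term $\tau\int F_{\xi^{I+1}}d\mu$ lies in the fixed set $\tau\conv\{F_{\xi^{I+1}}(z):z\in Z\}$. By Lemmas~\ref{lem:hull} and~\ref{lem:tensor}, the logarithm of the covering number of this set at radius $B/(4r)$ is at most
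\[
C(m^{1/3}r\sqrt\ell)^p\le C\Psi(m^{1/3}r).
\]
For $\bq'(\cP)$, the corresponding quantity is at most $H_{j-1}(m,4r)\le64M_{j-1}\Psi(m^{1/3}r)$.

By~\eqref{eq:step1} and~\eqref{eq:tele}, these covers combine into a cover of $\bq(\cP)$ of radius
\[
\big(\tfrac12+C\tau+C\sqrt\tau\big)B/r.
\]
Choose $\tau$ small and $r_0$ large, so that this radius is at most $B/r$ and each of~\eqref{eq:cost1} and~\eqref{eq:cost3} is at most $M_j\Psi(r)/4$. Adding the counts, including~\eqref{eq:cost2}, gives
\[
H_j(m,r)\le\big(64M_{j-1}+C+\tfrac12M_j\big)\Psi(m^{1/3}r).
\]
Thus $M_j=128M_{j-1}+2C$ closes the induction.
\end{proof}

\section{Applications}\label{sec:app}

We combine the entropy estimates with two known facts. First, every ball $\mathcal B$ of $C^s(Q)$, $s>0$, satisfies
\begin{equation}\label{eq:holder}
\log\cN(\mathcal B,\eps)\ge c\,\eps^{-d/s}
\end{equation}
in $L^2$ for small $\eps$. This is the usual packing by signed sums of $M^d$ disjoint bumps of width $1/M$ and height $cM^{-s}$. Second, by \cite[Theorem 1]{MSX}, every $f\in H^{s_*}(B_1)$, with $B_1\subset\R^d$, is an $L^2$ limit of sums
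\begin{equation}\label{eq:msx}
\sum_ic_i\,\sigma(w_i\cdot x+b_i),\qquad|w_i|,|b_i|\le1,\qquad\sum_i|c_i|\le C\|f\|_{H^{s_*}}.
\end{equation}
These sums are uniformly Lipschitz, so the convergence is uniform. By dilation, the same holds on $B_2$.

\subsection{Finite time approximation revisited}

Call a function \emph{reachable in finite time} on a compact set if, for some $D$, some $T$ and some affine $\alpha,\beta$, it is a uniform limit there of maps $\beta\circ\varphi\circ\alpha$ with $\varphi\in\cA_{\cF_D^\rho}(T)$. One cutoff $\rho$ is fixed in each dimension.

\begin{corollary}\label{cor:threshold}
\begin{enumerate}
\item Every $f\in H^{s_*}_{\rm loc}(\R^d;\R^d)$ is reachable in finite time on every compact set, with $D=2d$ and linear $\alpha,\beta$.
\item For $0<s<s_*$, the functions reachable in finite time on $Q$ form a meagre subset of $C^s(Q)$.
\end{enumerate}
In particular, the conclusion of \cite[Proposition 5.1]{CLLS} holds for all $C^r$ functions, with $r$ a positive integer, if and only if $r\ge(d+3)/2$.
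\end{corollary}

\begin{proof}
(1) Choose $\lambda>0$ with $|\lambda x|,|\lambda f(x)|\le1/2$ on the compact set. Put $\alpha(x)=(\lambda x,0)$ and $\beta(y,z)=z/\lambda$. The time-one map $\varphi$ of the field $(y,z)\mapsto(0,\lambda f(y/\lambda))$ satisfies $\beta\circ\varphi\circ\alpha=f$. The relevant trajectories stay inside $B_1$, where $\rho=1$. By~\eqref{eq:msx}, this map has finite cost.

(2) By Example~\ref{ex:adm}, the reachable scalar functions lie in a countable union of $L^2$ closures of classes $\cH_D^{\cG,L}(T)$, with integers $D,L,T$. Each closure meets $C^s(Q)$ in a closed set. That set contains no ball, by Theorem~\ref{thm:upper} and~\eqref{eq:holder}, because $d/s>p$.

The last assertion follows from (1), from (2) applied to one component, and from Baire's theorem.
\end{proof}

Part (1) is a direct consequence of~\cite{MSX}; the new content is (2). Its proof applies to any admissible architecture, to approximation in $L^2$, and to maps $\alpha,\beta$ that vary with the accuracy while staying bounded. Comparing entropies to rule out controllability is an idea used by Shirikyan~\cite{Shirikyan} for the Euler equations.

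\subsection{Geodesic balls in dimension at least two}

Now let $\cF=\cF_d^\rho$ act on $M=\overline{B_2}\subset\R^d$. As in~\cite{CLLS}, let $\mathbf C_\cF(\psi)$ be the infimum of the $T$ for which $\psi$ is a uniform limit of elements of $\cA_\cF(T)$. This is the flow distance from $\psi$ to the identity. The unit ball of its local norm at the identity is $\overline{\CH_1(\cF)}$.

\begin{corollary}\label{cor:balls}
For every $T>0$, the ball $\mathcal B_T=\{\psi:\mathbf C_\cF(\psi)\le T\}$ satisfies
\[
e_n(\mathcal B_T)\asymp n^{-\frac12-\frac3{2d}}\sqrt{\log n}\qquad\text{in }L^2(M;\R^d).
\]
Consequently, $\mathcal B_T$ is not contained in the image of any ball of the local norm under an $L^2$-Lipschitz map.
\end{corollary}

\begin{proof}
For the upper bound, enclose $M$ in a cube and apply Theorem~\ref{thm:upper} and Example~\ref{ex:adm} to each component.

For the lower bound, put $T'=\min\{1,T/d\}$. Section~\ref{sec:lower} with $D=d$ bounds from below the entropy of the first components of the maps in $\cA_{\cF_d}(T')$, restricted to $Q$. Their trajectories stay in a ball whose radius depends only on $d$. Conjugation by a small dilation moves that ball into $B_1$ and only shrinks the biases. Multiplying the fields by $\rho$ then leaves these trajectories unchanged and gives fields in $\CH_d(\cF)$. The resulting maps belong to $\mathcal B_T$, which proves the lower bound.

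By~\eqref{eq:shallow}, every ball of the local norm has $e_n=O(n^{-1/2-3/(2d)})$, and so does each Lipschitz image of it.
\end{proof}

On an interval, by contrast, the formula in \cite[Theorem 3.1]{CLLS} places every ball of the flow distance inside a translate of a ball of the local norm. That formula also gives finite complexity to every increasing $C^2$ diffeomorphism. This too fails for $d\ge2$.

\begin{corollary}
For $s\ge1$, let $\mathcal O^s$ be the set of $C^s$ maps $u:\R^d\to\R^d$ supported in $\overline{B_1}$ with $\Lip(u)<1$, endowed with the $C^s$ topology. If $s>s_*$, then $\mathbf C_\cF(\mathrm{Id}+u)<\infty$ for all $u\in\mathcal O^s$. If $s<s_*$, and in particular if $s=2$, this holds only on a meagre subset of $\mathcal O^s$.
\end{corollary}

\begin{proof}
The path $\mathrm{Id}+tu$ has velocity field $v_t=u\circ(\mathrm{Id}+tu)^{-1}$, which is bounded in $C^s$ and supported in $\overline{B_1}$. For $s>s_*$ it is therefore bounded in $H^{s_*}$. Since $v_t=\rho v_t$, the path has finite cost by~\eqref{eq:msx}. For $s<s_*$, argue as in Corollary~\ref{cor:threshold}(2), using the upper bound of Corollary~\ref{cor:balls} and bumps supported in $B_1$.
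\end{proof}

\subsection{The width needed below the critical smoothness}

Below $s_*$, either the horizon or the state dimension must grow with the accuracy.

\begin{corollary}\label{cor:trade}
Let $0<s<s_*$. There are $c,C>0$, depending only on $d$ and $s$, such that the following holds for all sufficiently small $\eps$. If every function in the unit ball of $C^s(Q)$ is within $\eps$ of $\cH_D(T)$ in $L^2$, then
\[
De^{CT}\ge\frac{c}{\log(1/\eps)}\,\eps^{-\min\left\{\frac{d+3-2s}s,\ \gamma\right\}}.
\]
\end{corollary}

\begin{proof}
An $\eps$-cover of $\cH_D(T)$ yields a $2\eps$-cover of the unit ball. By~\eqref{eq:holder}, one of the two terms in Theorem~\ref{thm:upper} is then at least $c\eps^{-d/s}$. If it is the first, use $\frac2p(\frac ds-p)=\frac{d+3-2s}s$. If it is the second, use $\frac ds-\frac79\ge\frac1{45}=q\gamma$.
\end{proof}

By Theorem~\ref{thm:main}, no comparison of entropies can improve this bound for fixed $T$ and $s$ close to $s_*$. We do not prove that this width suffices for every $C^s$ function. For even $d$, we also leave open whether every function in the borderline H\"older class $C^{s_*}$ is reachable in finite time.

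\begin{thebibliography}{99}

\bibitem{BMM} P.~L. Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10 (1998).

\bibitem{CKP} B.~Carl, I.~Kyrezi and A.~Pajor. Metric entropy of convex hulls in Banach spaces. \emph{J. London Math. Soc.} 60 (1999).

\bibitem{CLLS} J.~Cheng, Q.~Li, T.~Lin and Z.~Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.

\bibitem{E} W.~E. A proposal on machine learning via dynamical systems. \emph{Commun. Math. Stat.} 5 (2017).

\bibitem{EHJK} W.~E, M.~Hutzenthaler, A.~Jentzen and T.~Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. \emph{Partial Differ. Equ. Appl.} 2 (2021).

\bibitem{EMW} W.~E, C.~Ma and L.~Wu. The Barron space and the flow-induced function spaces for neural network models. \emph{Constr. Approx.} 55 (2022).

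\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56 (2008).

\bibitem{He} K.~He, X.~Zhang, S.~Ren and J.~Sun. Deep residual learning for image recognition. \emph{Proc. CVPR}, 2016.

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14 (1959).

\bibitem{LLS} Q.~Li, T.~Lin and Z.~Shen. Deep learning via dynamical systems: an approximation perspective. \emph{J. Eur. Math. Soc.} 25 (2023).

\bibitem{Maiale} F.~P. Maiale. Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642, 2026.

\bibitem{MSX} T.~Mao, J.~W. Siegel and J.~Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. \emph{SIAM J. Math. Anal.} 58 (2026); arXiv:2408.10996.

\bibitem{MRWZ} Y.~Marzouk, Z.~Ren, S.~Wang and J.~Zech. Distribution learning via neural differential equations: a nonparametric statistical perspective. arXiv:2309.01043, 2023.

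\bibitem{NN} J.~Nakhleh and R.~D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem{RZ} D.~Ruiz-Balet and E.~Zuazua. Neural ODE control for classification, approximation, and transport. \emph{SIAM Rev.} 65 (2023).

\bibitem{Savare} G.~Savar\'e. On the regularity of the positive part of functions. \emph{Nonlinear Anal.} 27 (1996).

\bibitem{Shirikyan} A.~Shirikyan. Euler equations are not exactly controllable by a finite-dimensional external force. \emph{Physica D} 237 (2008).

\bibitem{SX} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.} 24 (2024).

\bibitem{Paths} \emph{Transformation paths in residual networks and neural flows}. arXiv:2612.41614.

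\end{thebibliography}

\end{document}
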